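# A short proof of the regularity theorems for semimonotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a point-to-set operator in a real Hilbert space and let $0<\rho<1$. Gárciga Otero and Iusem proved that $T$ is (maximal) $\rho$-semimonotone exactly when a certain shifted inverse of $T$ is (maximal) monotone. For $\lambda$ in an explicit open interval, they also showed that $(T+\lambda I)^{-1}$ is Lipschitz continuous on its domain if $T$ is $\rho$-semimonotone, and everywhere defined if $T$ is also maximal. We derive these results, with the same constants, from one difference of squares. Minty's theorem is not assumed. The only outside tool is the separation of convex sets, and it is needed only for surjectivity.

**keywords:** semimonotonicity, expansivity, surjectivity, resolvent.

## 1 Introduction

We begin by fixing the three classes of operators to be compared. Throughout, $H$ is a real Hilbert space, $I$ is its identity map and $\rho\in(0,1)$.

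**Definition 1.** *Consider $T:H\to\mathcal P(H)$, with graph $G(T)$. Each inequality below is required for all $(x,u),(y,v)\in G(T)$.*

*i) $T$ is monotone if $\langle x-y,u-v\rangle\ge0$.*

*ii) $T$ is $\nu$-expansive, where $\nu>0$, if $\|u-v\|\ge\nu\|x-y\|$.*

*iii) $T$ is $\rho$-semimonotone if*
$$\langle x-y,u-v\rangle\ge-\frac\rho2\left(\|x-y\|^2+\|u-v\|^2\right).\tag{1}$$

*A member of one of these classes is maximal if no other member has a strictly larger graph.*

We apply the same words to subsets of $H\times H$, viewed as graphs. Note that an operator is $\nu$-expansive exactly when its inverse is point-to-point and Lipschitz continuous on its domain, with constant $1/\nu$.

The class in (iii) is due to Gárciga Otero and Iusem [5]. Their constants can be written as
$$\theta=\sqrt{\rho^{-2}-1},\qquad \beta=\rho^{-1}-\theta,\qquad \eta=\rho^{-1}+\theta,\qquad \gamma=\frac1{\eta-\beta}.\tag{2}$$
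Their main result [5, Theorem 2] says that $T$ is (maximal) $\rho$-semimonotone if and only if $(T+\beta I)^{-1}+\gamma I$ is (maximal) monotone. It comes with two regularity statements for $\lambda\in(\beta,\eta)$. If $T$ is maximal $\rho$-semimonotone, then $T+\lambda I$ is onto [5, Corollary 2]. If $T$ is merely $\rho$-semimonotone, then $(T+\lambda I)^{-1}$ is Lipschitz continuous on its domain, with an explicit constant [5, Theorem 3].

In [5] the equivalence is proved by matching the two graphs through a linear map and its explicit inverse, expanding an inner product, and evaluating two quotients of radicals. Surjectivity is obtained by applying Minty's theorem [6] to the transformed operator and then undoing the transformation. The Lipschitz bound takes a separate expansion, a case distinction and a study of the roots of a quadratic.

Later work has enlarged the class. Evens, Pas, Latafat and Patrinos [4] allow two independent coefficients in (1). Alcantara, Dao and Takeda [1, Appendix B] prove the equivalence for suitable operator coefficients. They too transform the graph, and they obtain resolvent properties from Minty's theory for the transformed operator.

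Our proof rests on writing (1) as a difference of two squares. The change of variables is still that of [5], but its two components turn out to be, up to the positive factor $\gamma$, the two factors of this difference. The equivalence then needs no further computation. The Lipschitz bound becomes one use of the triangle inequality. Surjectivity follows from the factorization and a short extension lemma, which we prove in full, without inverting any operator.

The ingredients have a history. Describing a sector either by a product or by a center and a radius is classical in feedback theory; see Zames [10]. The corresponding planar picture of semimonotone operators, in terms of scaled relative graphs, is given by Quan, Evens, Sepulchre and Patrinos [7]. The extension lemma is a form of Minty's theorem (see also [3]), and the averaging identity in its proof is standard. We prove it by the convex-analytic approach of Simons and Zălinescu [9] and Borwein [2], reduced to one separation with no conjugate functions. The contribution of this note is the shorter route to the theorems of [5].

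## 2 The semimonotonicity inequality

For $a,b\in H$ put
$$Q(a,b)=\|a\|^2+\|b\|^2+\frac2\rho\langle a,b\rangle,$$
so that (1) reads $Q(x-y,u-v)\ge0$.

**Lemma 1.** *For all $a,b\in H$,*
$$Q(a,b)=\|b+\rho^{-1}a\|^2-\|\theta a\|^2=\langle b+\beta a,\;b+\eta a\rangle.\tag{3}$$

*Proof.* The first equality holds because $\rho^{-2}-\theta^2=1$. The second is $\|c\|^2-\|d\|^2=\langle c-d,c+d\rangle$. □

**Proposition 1.** *An operator $T:H\to\mathcal P(H)$ is $\rho$-semimonotone if and only if $T+\rho^{-1}I$ is $\theta$-expansive.*

*Proof.* Use the first equality in (3) with $a=x-y$ and $b=u-v$. □

In [5] this condition is shown to be necessary in general, and sufficient for functions of one real variable. Proposition 1 shows that it is sufficient in every real Hilbert space.

### 2.1 Extension of monotone sets

The next lemma serves only for surjectivity. Its proof uses the separation theorem [8, Theorem 3.4(a)] in the following form. If $C$ and $U$ are disjoint nonempty convex subsets of a real Hilbert space and $U$ is open, then there are a vector $e$ and a number $\kappa$ such that $\langle e,\cdot\rangle\le\kappa$ on $C$ and $\langle e,\cdot\rangle>\kappa$ on $U$.

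**Lemma 2.** *For every monotone set $M\subset H\times H$ there is $x\in H$ such that*
$$\langle p+x,\;q-x\rangle\ge0\qquad\text{for all }(p,q)\in M.\tag{4}$$

*Proof.* We may assume $M\ne\emptyset$. In $H\times\mathbb R$ consider the convex sets
$$C=\operatorname{conv}\{(q-p,\,-\langle p,q\rangle):(p,q)\in M\},\qquad U=\{(z,r):r>\tfrac14\|z\|^2\}.$$
For a finite convex combination $(\bar p,\bar q)=\sum_it_i(p_i,q_i)$ of points of $M$, monotonicity gives
$$0\le\frac12\sum_{i,j}t_it_j\langle p_i-p_j,q_i-q_j\rangle=\sum_it_i\langle p_i,q_i\rangle-\langle\bar p,\bar q\rangle .$$
Hence $-\sum_it_i\langle p_i,q_i\rangle\le-\langle\bar p,\bar q\rangle\le\frac14\|\bar q-\bar p\|^2$, so $C$ does not meet the open set $U$.

By separation, there are $x\in H$ and $\sigma,\kappa\in\mathbb R$ such that $\sigma r-\langle x,z\rangle$ is at most $\kappa$ on $C$ and greater than $\kappa$ on $U$. A point of $C$ enters $U$ when $r$ is increased enough, so $\sigma>0$, and we rescale to $\sigma=1$. Since $(2x,\|x\|^2)$ lies in the closure of $U$, we get $\kappa\le-\|x\|^2$. Therefore
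$$-\langle p,q\rangle-\langle x,q-p\rangle\le-\|x\|^2\qquad\text{for all }(p,q)\in M,$$
which is (4). □

## 3 Regularity properties

We first prove the main theorem of [5]. The constants are always those in (2).

**Theorem 1.** *Let $T:H\to\mathcal P(H)$ and $S=(T+\beta I)^{-1}+\gamma I$.*

*i) $T$ is $\rho$-semimonotone if and only if $S$ is monotone.*

*ii) $T$ is maximal $\rho$-semimonotone if and only if $S$ is maximal monotone.*

*Proof.* Adding $\beta I$, inverting, and adding $\gamma I$ each act on graphs by a linear bijection of $H\times H$. Their composition, which carries $G(T)$ onto $G(S)$, is
$$\Phi(x,u)=\big(u+\beta x,\;x+\gamma(u+\beta x)\big)=\big(u+\beta x,\;\gamma(u+\eta x)\big).$$
By (3), the inner product of the two components of $\Phi(a,b)$ is $\gamma Q(a,b)$. Applying this to differences of points, we see that a set $G\subset H\times H$ is $\rho$-semimonotone if and only if $\Phi(G)$ is monotone. This gives (i). It also gives (ii), because $\Phi$ and $\Phi^{-1}$ preserve strict inclusions. □

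The same factorization yields surjectivity, independently of Theorem 1.

**Theorem 2.** *If $T$ is maximal $\rho$-semimonotone and $\lambda\in(\beta,\eta)$, then $T+\lambda I$ is onto.*

*Proof.* Fix $w\in H$. To each $(y,v)\in G(T)$ attach the pair
$$p=\frac{v+\beta y-w}{\lambda-\beta},\qquad q=\frac{v+\eta y-w}{\eta-\lambda}.$$
The denominators are positive and $w$ cancels in differences, so by (3) these pairs form a monotone set. Take $x$ from Lemma 2 and put $u=w-\lambda x$. For every $(y,v)\in G(T)$,
$$0\le\langle p+x,q-x\rangle=\left\langle\frac{v-u+\beta(y-x)}{\lambda-\beta},\;\frac{v-u+\eta(y-x)}{\eta-\lambda}\right\rangle=\frac{Q(y-x,v-u)}{(\lambda-\beta)(\eta-\lambda)}.$$
Thus $G(T)\cup\{(x,u)\}$ is $\rho$-semimonotone. Maximality gives $u\in T(x)$, that is, $w\in(T+\lambda I)(x)$. □

The Lipschitz estimate needs only Proposition 1.

**Theorem 3.** *If $T$ is $\rho$-semimonotone and $\lambda\in(\beta,\eta)$, then $(T+\lambda I)^{-1}$ is point-to-point and Lipschitz continuous on its domain, with constant*
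$$L(\lambda)=\frac1{\min\{\lambda-\beta,\;\eta-\lambda\}}.\tag{5}$$

*Proof.* Put $\delta=|\lambda-\rho^{-1}|$, so that $\theta-\delta=\min\{\lambda-\beta,\eta-\lambda\}>0$. If $(a,b)$ is the difference of two points of $G(T)$, the triangle inequality and Proposition 1 give
$$\|b+\lambda a\|\ge\|b+\rho^{-1}a\|-\delta\|a\|\ge(\theta-\delta)\|a\|.$$
So $T+\lambda I$ is $(\theta-\delta)$-expansive. □

**Remark 1.** *The constant in [5, Theorem 3] coincides with (5), since*
$$\frac{|1-\rho\lambda|+\sqrt{1-\rho^2}}{2\lambda-\rho(1+\lambda^2)}=\frac{\rho(\delta+\theta)}{\rho(\theta^2-\delta^2)}=\frac1{\theta-\delta}.$$

Theorem 3 also supplies the converse of Theorem 2.

**Corollary 1.** *Let $T$ be $\rho$-semimonotone and $\lambda\in(\beta,\eta)$. Then $T$ is maximal $\rho$-semimonotone if and only if $T+\lambda I$ is onto.*

*Proof.* One direction is Theorem 2. For the other, let $T'$ be a $\rho$-semimonotone extension of $T$ and let $(x,u)\in G(T')$. Choose $(y,v)\in G(T)$ with $v+\lambda y=u+\lambda x$. Theorem 3 applied to $T'$ gives $x=y$. Then $u=v$, and so $(x,u)\in G(T)$. □

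The remaining regularity statements of [5] follow at once.

**Corollary 2.** *Theorems 2 and 3 remain true when $T+\lambda I$ is replaced by $T^{-1}+\lambda I$ in their conclusions. Moreover, if $T$ is maximal $\rho$-semimonotone and $\mu>\gamma$, then $(T+\beta I)^{-1}+\mu I$ is onto.*

*Proof.* Since $Q(a,b)=Q(b,a)$, inversion preserves $\rho$-semimonotonicity and maximality, which proves the first claim. For the second, put $\lambda=\beta+1/\mu\in(\beta,\eta)$. The range in question consists of the points $x+\mu(u+\beta x)=\mu(u+\lambda x)$ with $(x,u)\in G(T)$, and these fill $H$ by Theorem 2. □

**Remark 2.** *Suppose $H\neq\{0\}$. By (3) and Corollary 1, the operators $-\beta I$ and $-\eta I$ are maximal $\rho$-semimonotone. For them, and for $\lambda\in(\beta,\eta)$, the best Lipschitz constants of $(T+\lambda I)^{-1}$ are $1/(\lambda-\beta)$ and $1/(\eta-\lambda)$. Hence (5) is optimal for the class. At $\lambda=\beta$ and $\lambda=\eta$ respectively, $T+\lambda I$ is the zero operator, so Theorems 2 and 3 extend to neither endpoint.*

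We close with the sufficient condition of [5, Proposition 7].

**Proposition 2.** *Every $\nu$-expansive operator $T$ with $\nu\ge\eta$ is $\rho$-semimonotone.*

*Proof.* If $(a,b)$ is the difference of two points of $G(T)$, then $\|b+\rho^{-1}a\|\ge(\eta-\rho^{-1})\|a\|=\theta\|a\|$. Now apply Proposition 1. □
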